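\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{clr}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\renewcommand\theassumption{A\arabic{assumption}}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\V}{\mathcal V}
\newcommand{\U}{\mathcal U}
\newcommand{\Y}{\mathcal Y}
\newcommand{\G}{\mathcal G}
\newcommand{\D}{\mathcal D}
\newcommand{\Reg}{\mathcal R}
\newcommand{\Lin}{\mathcal L}
\newcommand{\T}{\mathcal T}
\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wto}{\rightharpoonup}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\meas}{meas}

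\begin{document}
\title{Differentiability of the Value Function near Almost Every Stabilizable State for a Class of Semilinear Parabolic Infinite Horizon Problems under Control Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Optimal stabilization of semilinear parabolic equations under a norm constraint on the control is studied for initial data of arbitrary size in $H^1$. The linear part is assumed to be stabilizable by a bounded control operator, and the nonlinearity to be $C^2$ and at most critical in $H^1$. Outside a set of initial data which is meager and null for every nondegenerate Gaussian measure, every local solution has a $C^{1,1}$ local value function. Suppose in addition that the nonlinearity is subcritical and that bounds on the initial datum and the cost imply an $H^1$ bound on the state. Then the global value function is locally $C^{1,1}$ and solves the Hamilton--Jacobi--Bellman equation classically on an open set which contains almost every stabilizable state and is invariant under the optimal feedback. No controllability, second order condition or strict complementarity is assumed. The global result covers the Schl\"ogl model in dimension $d\le3$, quartic reaction terms for $d\le2$, and the two-dimensional Navier--Stokes equations.
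\end{abstract}

\section{Introduction}

This paper is concerned with the regularity, far from the equilibrium, of value functions for norm-constrained optimal stabilization of semilinear parabolic equations. Kunisch and Priyasad \cite{KP22,KP23} proved that for small initial data the local value functions of such problems are $C^1$ on $L^2(\Omega)$, respectively $H^1(\Omega)$, and solve the Hamilton--Jacobi--Bellman (HJB) equation classically. In \cite{KP23} they conjecture that smallness cannot be dropped in general, and they propose to treat large data near solutions which satisfy a second order condition. Conditional results of this kind were obtained for tracking problems in \cite{CKT,DJV}. They do not say for which large data the condition holds. Nor do they say how large the set is on which the global value function, which determines the optimal feedback, is smooth.

We show that ``sufficiently small'' can be replaced by ``almost every''. The equation, the cost and the control operator stay fixed. Under stabilizability and a regularity assumption on the nonlinearity, almost every initial datum has the following property: all solutions of the optimality system are strongly regular, and all local minimizers satisfy the strong second order condition (Theorem \ref{thm:loc}). For subcritical nonlinearities with an a priori bound, the global value function is locally $C^{1,1}$ on an open set containing almost every stabilizable state. On this set the feedback obtained from the HJB equation is locally Lipschitz continuous, and the closed loop system is well posed and produces the optimal trajectories (Theorem \ref{thm:glob}). All nonlinearities in the examples of \cite{KP23} are covered, including those for which solutions can blow up.

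The natural tool is the Sard--Smale theorem combined with unique continuation \cite{Sm,ST}. The constraint prevents its use. The optimality system is not differentiable if the constraint is active with zero multiplier on a set of times of positive measure, and this can occur for an open set of initial data (Example \ref{ex:sc}). There is then an infinite dimensional family of linearizations, and we need all of them to be invertible. We refine the topology on the solutions of the optimality system so that it records the weakly active set. The refined topology is still separable. In it, differences of nearby solutions satisfy all the linearized systems at once, up to a small error. A symplectic identity and a Carleman estimate for the forward-backward system bound the dimension of the resulting tangent spaces, and the area formula concludes the argument. Two observations from \cite{KP23} are used throughout: the constraint is inactive after a finite time, and the adjoint state is as regular as the state.

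The exceptional set cannot be omitted, even for a monotone cubic nonlinearity (Example \ref{ex:nu}). For the energy-critical heat equation and the three-dimensional Navier--Stokes equations we obtain only Theorem \ref{thm:loc}, which does not assert the existence of solutions.

Concerning earlier work, smoothness of value functions off a small closed set goes back to Fleming \cite{Fl} in finite dimensions; see also \cite{CMS,CF13}. Theorem \ref{thm:glob}(iii) is modeled on this theory and is closest to the result of Bressan, Mazzola and Nguyen \cite{BMN}, who treat unconstrained finite dimensional problems with a generic terminal cost. In infinite dimensions, semiconcavity and differentiability along optimal trajectories were studied in \cite{CF96}, and generic uniqueness of optimal controls in \cite{Fu}. Regularity on an open dense set was obtained for mean field control with a smooth Hamiltonian in \cite{CS}. Generic second order or stability conditions under linear perturbations of the cost are the subject of \cite{SR,DIL,DW}. The agreement of generalized derivatives along strata is a known principle in tame optimization \cite{BP}. No tameness of the dynamics is available here.

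Section 2 contains the assumptions and the main theorems. Optimality conditions for large data are derived in Section 3. Section 4 proves Lipschitz stability for almost every initial datum. The value functions and the HJB equation are treated in Section 5, and applications in Section 6.

\section{Differentiability of the value function for large initial data}

\subsection{Problem formulation}

Let $Y$ and $\U$ be real separable Hilbert spaces, with $\dim Y=\infty$, and denote the norm of $\U$ by $|\cdot|$. Fix $\alpha,\eta>0$ and $B\in\Lin(\U,Y)$. We set $I=(0,\infty)$, $\Y=L^2(I;Y)$, $U=L^2(I;\U)$, and
\[
\U_{ad}=\{v\in\U:|v|\le\eta\},\qquad U_{ad}=\{u\in U:u(t)\in\U_{ad}\text{ a.e.}\}.
\]
The projection onto $\U_{ad}$ is denoted by $P$. With the spaces $V$ and $W$ defined below, a pair $(y,u)\in W\times U_{ad}$ is called \emph{admissible} if
\begin{equation}\label{state}
y'=Ay+F(y)+Bu\quad\text{in }\Y.
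\end{equation}
For $x\in V$ we consider
\begin{equation}\tag{$P_x$}\label{P}
\V(x)=\inf\{J(y,u):(y,u)\text{ admissible},\ y(0)=x\},\qquad J(y,u)=\frac12\|y\|_\Y^2+\frac\alpha2\|u\|_U^2,
\end{equation}
where $\inf\emptyset=\infty$. The set of stabilizable states is $\D=\{x\in V:\V(x)<\infty\}$. Local solutions are understood in the norm of $W\times U$. Global solutions are called optimal pairs.

\subsection{Further notation and assumptions on $A$}

Let $A_0\le-\Id$ be a self-adjoint operator in $Y$ with compact resolvent, and let $V=D((-A_0)^{1/2})$ with $\|x\|_V=\|(-A_0)^{1/2}x\|_Y$. The model case is $Y=L^2(\Omega)$, $V=H^1(\Omega)$. For $G\in\Lin(V,Y)$ we write $G^*$ for an operator in $\Lin(V,Y)$, if there is one, such that $(Gz,q)_Y=(z,G^*q)_Y$ for $z,q\in V$. We assume that
\[
A=A_0+A_1,\qquad A_1,A_1^*\in\Lin(V,Y).
\]
Then $A$ generates an analytic semigroup and $D(A)=D(A^*)=D(A_0)$. Fix $\rho$ such that $A-\rho$ is exponentially stable. We put
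\[
W=L^2(I;D(A))\cap H^1(I;Y),\qquad W^0=\{z\in W:z(0)=0\},\qquad \G=L^2(I;\Lin(V,Y)).
\]
The space $W$ embeds continuously into the space of continuous functions $[0,\infty)\to V$ which vanish at infinity, and compactly into $L^2(0,T;V)$ for $T<\infty$. By dominated convergence along subsequences it follows that
\begin{equation}\label{cpt}
\text{for $G\in\G$, the map $z\mapsto Gz$ is compact from $W$ to $\Y$, with norm at most $C\|G\|_\G$.}
\end{equation}

Let $(e_j)$ be a linearly independent sequence with dense span in $V$, and let $E_n$ be the span of $e_1,\dots,e_n$. A subset of $V$ is called \emph{negligible} if, for every such sequence, it is covered by countably many closed sets, each of which meets, for some $n\ge1$, every translate of $E_n$ in a set of $n$-dimensional Lebesgue measure zero. Negligible sets are meager. They are also null for every nondegenerate Gaussian measure on $V$, as one sees by applying Fubini's theorem in an eigenbasis of the covariance.

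\subsection{Assumptions for problem \eqref{P}}

\begin{assumption}\label{A1}
There is $K\in\Lin(Y,\U)$ such that $A-BK$ is exponentially stable.
\end{assumption}

\begin{assumption}\label{A2}
The map $F:D(A)\to Y$ is $C^2$, satisfies $F(0)=0$ and $F'(0)=0$, and extends continuously to a map $V\to V'$. For $y,p\in D(A)$ the operators $F'(y)$, $F'(y)^*$ and $H(y,p)$, where
\[
(H(y,p)z,\tilde z)_Y=(p,F''(y)(z,\tilde z))_Y,
\]
belong to $\Lin(V,Y)$ and depend continuously on $(y,p)$. The three associated substitution operators are continuous from $W\times W$ to $\G$.
\end{assumption}

These two assumptions are in force throughout. By the fundamental theorem of calculus they imply that $y\mapsto F(y)$ and $(y,p)\mapsto F'(y)^*p$ are $C^1$ from $W$, respectively $W\times W$, to $\Y$. The derivative of the second map is $(z,q)\mapsto H(y,p)z+F'(y)^*q$. The next assumption is used only for the global value function.

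\begin{assumption}\label{A3}
There is $\gamma\in(0,1)$, and for each $R>0$ a constant $C_R$, such that
\begin{enumerate}
\item[(i)] $\|F'(y)\|_{\Lin(V,Y)}\le C_R(1+\|y\|_{D(A)})^\gamma$ for all $y\in D(A)$ with $\|y\|_V\le R$;
\item[(ii)] $\sup_t\|y(t)\|_V\le C_R$ for all admissible pairs with $\|y(0)\|_V+J(y,u)\le R$.
\end{enumerate}
\end{assumption}

Condition (ii) concerns only trajectories which tend to zero, so it does not exclude blow-up.

\subsection{Main theorems}

Let $X=W\times W$ and $Z=\Y\times\Y\times V$. To $\zeta=(y,p)\in X$ we associate the continuous functions
\[
\xi=-\alpha^{-1}B^*p,\qquad u=P(\xi),\qquad m=\max\{1,|\xi|/\eta\},\qquad \nu=u/\eta,
\]
so that $\xi=mu$. We denote by $I_-$, $I_0$, $I_+$ the sets of $t\in I$ at which $|\xi(t)|$ is less than, equal to, or greater than $\eta$. Since $p(t)\to0$, the set $I_0\cup I_+$ is bounded. Define $\Phi:X\to Z$ by
\[
\Phi(y,p)=\big(y'-Ay-F(y)-BP(\xi),\ -p'-A^*p-F'(y)^*p-y,\ y(0)\big).
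\]
A solution of $\Phi(\zeta)=(0,0,x)$ is called an \emph{extremal} starting at $x$. It is \emph{strongly regular} (compare \cite{Ro}) if $\Phi$ maps a neighborhood of $\zeta$ bijectively onto a neighborhood of $\Phi(\zeta)$, with Lipschitz continuous inverse. Every local solution belongs to exactly one extremal (Proposition \ref{prop:first}). For an extremal we set
\begin{gather*}
Q(z,v)=\int_I\big(\|z\|_Y^2+(H(y,p)z,z)_Y+\alpha m|v|^2\big)\,dt,\\
S_+=\{(z,v)\in W^0\times U:\ z'=Az+F'(y)z+Bv,\ \ (v,u)_\U=0\text{ a.e. on }I_+\}.
\end{gather*}
The \emph{strong second order condition} is
\begin{equation}\label{SSC}
\exists\,c>0:\qquad Q(z,v)\ge c\,\|(z,v)\|_{W\times U}^2\quad\text{for all }(z,v)\in S_+.
\end{equation}
It imposes no restriction on $v$ on the weakly active set $I_0$.

We say that a function $\varphi$ on an open subset of $V$ is of class $C^{1,1}$ if it is Fr\'echet differentiable with $\varphi'(x)h=(\nabla\varphi(x),h)_Y$, where $\nabla\varphi$ is locally Lipschitz continuous from $V$ to $V$. For such functions the HJB equation
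\begin{equation}\label{HJB}
\mathcal H(x,\nabla\varphi(x))=0,\qquad
\mathcal H(x,p)=\langle Ax+F(x),p\rangle_{V',V}+\frac12\|x\|_Y^2+\min_{v\in\U_{ad}}\Big(\frac\alpha2|v|^2+(B^*p,v)_\U\Big),
\end{equation}
is meaningful at every point.

\begin{theorem}\label{thm:loc}
Let \eqref{A1} and \eqref{A2} hold. There is a negligible set $\mathcal N\subset V$ such that the following holds for every $x_0\in V\setminus\mathcal N$.
\begin{enumerate}
\item[(i)] Every extremal starting at $x_0$ is strongly regular.
\item[(ii)] Every local solution $(\bar y,\bar u)$ of $(P_{x_0})$ satisfies \eqref{SSC}. There are neighborhoods $O$ of $x_0$ and $\mathcal O$ of $(\bar y,\bar u)$ such that, for $x\in O$, problem \eqref{P} restricted to $\mathcal O$ has a unique solution. This solution and its adjoint state depend Lipschitz continuously on $x$. The value $\V_{\rm loc}(x)$ of the restricted problem is of class $C^{1,1}$, has gradient $p(0;x)$, and solves \eqref{HJB} on $O$.
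\end{enumerate}
\end{theorem}

Let $\mathcal M$ be the set of $x\in\D$ with more than one optimal pair. Let $\mathcal C$ be the set of $x\in\D$ for which some optimal pair violates \eqref{SSC}, and put $\Reg=\D\setminus(\mathcal M\cup\mathcal C)$.

\begin{theorem}\label{thm:glob}
Let \eqref{A1}--\eqref{A3} hold. Then $\V:V\to[0,\infty]$ is continuous, and every $x\in\D$ has an optimal pair. The set $\Reg$ is open and $\D\setminus\Reg$ is negligible. Moreover:
\begin{enumerate}
\item[(i)] On $\Reg$ the function $\V$ is of class $C^{1,1}$ and solves \eqref{HJB}, and the optimal pair depends locally Lipschitz continuously on $x$.
\item[(ii)] Let $k(x)=P(-\alpha^{-1}B^*\nabla\V(x))$. For $x\in\Reg$ the optimal pair satisfies $y(t)\in\Reg$ and $u(t)=k(y(t))$ for all $t\ge0$. On every interval $[0,T]$ the optimal state is the only $\Reg$-valued solution in $L^2(0,T;D(A))\cap H^1(0,T;Y)$ of
\begin{equation}\label{cl}
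y'=Ay+F(y)+Bk(y),\qquad y(0)=x.
\end{equation}
\item[(iii)] The set $\mathcal C$ is closed in $\D$. Near each point of $\D\setminus\mathcal C$, the function $\V$ is the minimum of finitely many $C^{1,1}$ functions with pairwise different gradients, and $\mathcal M$ is contained in finitely many $C^{1,1}$ hypersurfaces. At no point of $\mathcal M$ is $\V$ G\^ateaux differentiable.
\end{enumerate}
\end{theorem}

\begin{clr}\label{cor:lip}
Let \eqref{A1}--\eqref{A3} hold, let $\mu$ be a nondegenerate Gaussian measure on $V$, and let $\eps>0$. There is a globally Lipschitz continuous feedback $k_\eps:V\to\U_{ad}$ whose closed loop system produces the optimal pair for all $x\in\D$ outside a set of $\mu$-measure less than $\eps$.
\end{clr}

\section{Optimality conditions}

\subsection{Linear equations}

For $T\ge0$ we write $K_T(t)=\mathbf 1_{(T,\infty)}(t)K$.

\begin{lemma}\label{lem:lin}
Let $G,G^*\in\G$.
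\begin{enumerate}
\item[(a)] For $A_s=A-\rho$ and for $A_s=A-BK_T$, the maps
\[
z\mapsto(z'-A_sz-Gz,\ z(0)),\qquad q\mapsto-q'-A_s^*q-G^*q
\]
are isomorphisms from $W$ onto $\Y\times V$ and onto $\Y$, respectively.
\item[(b)] If $q,g\in\Y$ and $(q,z'-Az-Gz)_\Y=(g,z)_\Y$ for all $z\in W^0$, then $q\in W$ and $-q'-A^*q-G^*q=g$.
\item[(c)] If $q\in W$, $-q'-A^*q-G^*q=0$, and $B^*q(t)=0$ for all large $t$, then $q=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $\mathbf 1_{(0,T)}BK$ can be included in $G$, we may assume that $A_s$ is $A-\rho$ or $A-BK$. For $G=0$ the claim is maximal regularity for exponentially stable analytic semigroups \cite{BDDM}. By \eqref{cpt} it remains to prove injectivity. Let $z$ be in the kernel and vanish at the left endpoint of an interval $I'$. The case $G=0$ gives
\[
\sup_{I'}\|z\|_V\le C\|G\|_{L^2(I';\Lin(V,Y))}\sup_{I'}\|z\|_V,
\]
with $C$ independent of $I'$. Splitting $I$ into finitely many intervals on which the factor is less than one, we get $z=0$. For $q$ we argue backward, starting with the unbounded interval.

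(b) Let $\tilde q\in W$ solve $-\tilde q'-(A^*-\rho)\tilde q-G^*\tilde q=g+\rho q$. Then $q-\tilde q$ is orthogonal to $z'-(A-\rho)z-Gz$ for all $z\in W^0$. By (a), $q=\tilde q$.

(c) For large $T$ we have $K_T^*B^*q=0$. Apply (a) with $A_s=A-BK_T$.
\end{proof}

The norms of the inverses in (a) stay bounded under small perturbations of $G$ and $G^*$ in $\G$.

\subsection{Regular point condition and first order optimality condition}

\begin{lemma}\label{lem:rp}
Let $(y,u)$ be admissible. There are $\delta,C>0$ such that for every admissible $(\tilde y,\tilde u)$ within distance $\delta$ of $(y,u)$ and every $r\in\Y$ with $\|r\|_\Y\le\delta$, there is $(z,v)\in W^0\times(U_{ad}-\tilde u)$ with
\[
z'-Az-F'(\tilde y)z-Bv=r,\qquad\|(z,v)\|_{W\times U}\le C.
\]
\end{lemma}

\begin{proof}
Take $v=-\mathbf 1_{(T,\infty)}\tilde u-K_Tz$. Then $z=z_1+z_2$, where $z_1,z_2\in W^0$ solve the equation with operator $A-BK_T+F'(\tilde y)$ and sources $r$ and $-\mathbf 1_{(T,\infty)}B\tilde u$, respectively. We have $\|z_1\|_W\le C_T\delta$. The function $z_2$ vanishes on $[0,T]$, so it solves the same equation with $K$ in place of $K_T$. Hence $\|z_2\|_W\le C\|\tilde u\|_{L^2(T,\infty;\U)}$ with $C$ independent of $T$. Choosing first $T$ large and then $\delta$ small, we obtain $\sup_t|Kz(t)|\le\eta$. Since $\tilde u+v$ equals $\tilde u$ before $T$ and $-Kz$ after $T$, it belongs to $U_{ad}$.
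\end{proof}

\begin{prop}\label{prop:first}
For every local solution $(y,u)$ of \eqref{P} there is exactly one $p\in W$ such that $(y,p)$ is an extremal with control $u$.
\end{prop}

\begin{proof}
By Lemma \ref{lem:rp}, the image of $W^0\times(U_{ad}-u)$ under the linearized state operator contains a neighborhood of $0$ in $\Y$. This is the regular point condition of \cite{ZK}. It yields a multiplier $p\in\Y$ with
\begin{equation}\label{foc}
(p,z'-Az-F'(y)z)_\Y=(y,z)_\Y,\qquad(\alpha u+B^*p,v)_U\ge0
\end{equation}
for all $z\in W^0$ and $v\in U_{ad}-u$. The inequality means that $u=P(\xi)$. Lemma \ref{lem:lin}(b) gives $p\in W$ and the adjoint equation. Every adjoint state satisfies $B^*p=-\alpha u$ for large $t$, so uniqueness follows from Lemma \ref{lem:lin}(c).
\end{proof}

\begin{lemma}\label{lem:cost}
Let $(y,p)$ be an extremal and let $(\tilde y,\tilde u)=(y+z,u+v)$ be admissible. With $\tilde H=2\int_0^1(1-s)H(y+sz,p)\,ds$ we have
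\begin{equation}\label{cost}
\begin{aligned}
J(\tilde y,\tilde u)-J(y,u)={}&(p(0),z(0))_Y+\frac12\int_I\big(\|z\|_Y^2+(\tilde Hz,z)_Y+\alpha m|v|^2\big)dt\\
&+\frac\alpha2\int_I(m-1)(\eta^2-|\tilde u|^2)\,dt.
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
The adjoint equation and integration by parts give
\[
(y,z)_\Y=(p(0),z(0))_Y+\tfrac12(\tilde Hz,z)_\Y+(B^*p,v)_U.
\]
Moreover $\alpha u+B^*p=-\alpha(m-1)u$, and $-2(u,v)_\U=|v|^2+\eta^2-|\tilde u|^2$ wherever $m>1$. Inserting these identities into the expansion of $J$ gives \eqref{cost}.
\end{proof}

Comparison pairs for an extremal $(y,p)$ are obtained as follows. Choose $T$ with $|\xi|\le\eta/2$ on $[T,\infty)$. By Lemma \ref{lem:lin}(a) and the implicit function theorem, for small $(h,a)\in V\times U$ equation \eqref{state} has a solution $(\tilde y,\tilde u)\in W\times U$ with
\begin{equation}\label{comp}
\tilde y(0)=y(0)+h,\qquad\tilde u=u+a-K_T(\tilde y-y).
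\end{equation}
It is a $C^1$ function of $(h,a)$ and equals $(y,u)$ at $(0,0)$.

\subsection{Second order optimality condition}

For $\zeta=(y,p)\in X$ and measurable $\theta:I\to[0,1]$, put $M_\theta=m^{-1}(\Id-\theta\,\nu\otimes\nu)$. Writing $w=-\alpha^{-1}B^*q$, define $L_{\zeta,\theta}\in\Lin(X,Z)$ by
\[
L_{\zeta,\theta}(z,q)=\big(z'-Az-F'(y)z-BM_\theta w,\ -q'-A^*q-F'(y)^*q-H(y,p)z-z,\ z(0)\big).
\]
Let $\Theta(\zeta)$ be the set of those $\theta$ which equal $0$ on $I_-$ and $1$ on $I_+$. For $\theta\in\Theta(\zeta)$ we have $M_\theta=P'(\xi)$ outside $I_0$. On $I_0$ the operators $M_\theta$ are the convex combinations of the two one-sided limits of $P'$. We call $\zeta$ \emph{nondegenerate} if $L_{\zeta,\theta}$ is injective for every $\theta\in\Theta(\zeta)$, and \emph{degenerate} otherwise.

Suppose that the first two components of $L_{\zeta,\theta}$ vanish at $(z,q)$ and at $(\tilde z,\tilde q)$. Integrating the derivative of $(z,\tilde q)_Y$ gives
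\begin{equation}\label{symp}
(z(0),\tilde q(0))_Y=(z+H(y,p)z,\tilde z)_\Y+\alpha(M_\theta w,\tilde w)_U=(\tilde z(0),q(0))_Y,
\end{equation}
where the second equality holds because the middle expression is symmetric.

\begin{prop}\label{prop:second}
Let $\zeta=(y,p)$ be an extremal.
\begin{enumerate}
\item[(a)] If \eqref{SSC} holds, then $\zeta$ is nondegenerate.
\item[(b)] If $(y,u)$ is a local solution and $\zeta$ is nondegenerate, then \eqref{SSC} holds.
\item[(c)] If \eqref{SSC} holds, there is $\delta>0$ with the following property. Let $\hat\zeta$ be an extremal with $\|\hat\zeta-\zeta\|_X<\delta$, and let $(\tilde y,\tilde u)\ne(\hat y,\hat u)$ be an admissible pair within distance $\delta$ of $(y,u)$ such that $\tilde y(0)=\hat y(0)$. Then $J(\tilde y,\tilde u)>J(\hat y,\hat u)$.
\end{enumerate}
\end{prop}

\begin{proof}
By \eqref{cpt} the term of $Q$ containing $H$ is weakly sequentially continuous. Hence $Q$ is weakly sequentially lower semicontinuous on $W\times U$. Moreover, for $(z_j,v_j)\in W^0\times U$,
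\begin{equation}\label{leg}
\left.\begin{gathered}(z_j,v_j)\wto0,\qquad\limsup Q(z_j,v_j)\le0,\\ z_j'-Az_j-F'(y)z_j-Bv_j\to0\text{ in }\Y\end{gathered}\right\}
\quad\Longrightarrow\quad\|(z_j,v_j)\|_{W\times U}\to0.
\end{equation}
Indeed, the first line gives convergence in $\Y\times U$, and then Lemma \ref{lem:lin}(a) applies with $A_s=A-\rho$.

(a) Let $L_{\zeta,\theta}(z,q)=0$ with $\theta\in\Theta(\zeta)$, and put $v=M_\theta w$. Then $(z,v)\in S_+$. Since $0\le mM_\theta\le\Id$, we have $m|v|^2\le(M_\theta w,w)_\U$, and \eqref{symp} gives $Q(z,v)\le0$. Hence $z=0$ and $v=0$. In particular $w=0$ on $I_-$, and $q=0$ by Lemma \ref{lem:lin}(c).

(b) Let $S_0$ consist of those $(z,v)\in S_+$ for which $(v,u)_\U=0$ also holds a.e. on $I_0$.

\emph{Step 1: $Q\ge0$ on $S_0$ at every local solution.} Let $(z,v)\in S_0$, choose $T$ as in \eqref{comp}, and put $\omega=v+K_Tz$. By Lemma \ref{lem:lin}(a), $(z,v)$ is a continuous linear function of $\omega\in U$. Replacing $\omega$ by $\omega\mathbf 1_{\{|\omega|\le j\}}$, we may therefore assume that $\omega$ is bounded. Let $a_s=P(\xi+sm\omega)-u$. On $I_0\cup I_+$ we have $\omega\perp u$, and so $u+a_s=\eta(u+s\omega)/|u+s\omega|$ there. It follows that $a_s/s\to\omega$ pointwise as $s\to0$, and in $U$ by dominated convergence.

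The pairs \eqref{comp} with $(h,a)=(0,a_s)$ are admissible for small $s$ and satisfy $|\tilde u|=\eta$ on $I_+$. Also $s^{-1}(\tilde y-y,\tilde u-u)\to(z,v)$. Dividing \eqref{cost} by $s^2$ and letting $s\to0$ gives $Q(z,v)\ge0$.

\emph{Step 2: nonnegativity implies coercivity.} For $\kappa\in[0,\infty)$ define
\[
Q_\kappa(z,v)=Q(z,v)+\kappa\int_{I_0}(v,\nu)_\U^2\,dt\quad\text{on }S_+,
\]
and let $Q_\infty$ be the restriction of $Q$ to $S_0$. Suppose that $Q_\kappa$ is nonnegative but not coercive for some $\kappa\in[0,\infty]$. By \eqref{leg}, a normalized minimizing sequence has a weak cluster point $(z,v)\ne0$, and $Q_\kappa(z,v)=0$.

Let $U_\kappa$ be the space of controls which are orthogonal to $u$ a.e. on $I_+$ if $\kappa<\infty$, and a.e. on $I_0\cup I_+$ if $\kappa=\infty$. The linearized state operator maps $W^0\times U_\kappa$ onto $\Y$, since $U_\kappa$ contains all controls $-K_T\tilde z$. Hence the minimizer $(z,v)$ has a Lagrange multiplier $q\in\Y$. By Lemma \ref{lem:lin}(b), $q\in W$ and
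\[
-q'-A^*q-F'(y)^*q=z+H(y,p)z,\qquad \alpha mv+\kappa\mathbf 1_{I_0}(v,\nu)_\U\,\nu-\alpha w\perp U_\kappa,
\]
where the term with $\kappa$ is omitted if $\kappa=\infty$. Solving the last relation pointwise gives $v=M_\theta w$, where $\theta\in\Theta(\zeta)$ equals $\kappa/(\alpha+\kappa)$ on $I_0$, or $1$ if $\kappa=\infty$. Thus $L_{\zeta,\theta}(z,q)=0$. Nondegeneracy gives $(z,q)=0$ and hence $v=0$, a contradiction.

\emph{Step 3: continuation in $\kappa$.} By Steps 1 and 2, $Q$ is coercive on $S_0$. Suppose that for each $j\in\mathbb N$ there were a unit vector in $S_+$ with $Q_j<0$. A weak cluster point of these vectors would lie in $S_0$ and satisfy $Q\le0$. It would therefore vanish, contradicting \eqref{leg}. So the set of $\kappa\in[0,\infty)$ with $Q_\kappa\ge0$ is nonempty. It is closed, and by Step 2 it is open. Hence it contains $0$, and Step 2 gives \eqref{SSC}.

(c) Otherwise there are extremals $\zeta_j\to\zeta$ and admissible pairs $(\tilde y_j,\tilde u_j)=(y_j,u_j)+s_j(z_j,v_j)$ with $J(\tilde y_j,\tilde u_j)\le J(y_j,u_j)$. Here $0<s_j\to0$, and $(z_j,v_j)$ are unit vectors in $W^0\times U$ which we may assume to converge weakly to $(z,v)$. By \eqref{A2}, $z_j'-Az_j-F'(y)z_j-Bv_j\to0$ in $\Y$. Since $m_j\to m$ uniformly, \eqref{cost} gives
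\[
Q(z_j,v_j)+\alpha s_j^{-2}\int_I(m_j-1)(\eta^2-|\tilde u_j|^2)\,dt\le o(1).
\]
The second term is nonnegative, and hence bounded. Where $m_j>1$ we have
\[
2s_j|(u_j,v_j)_\U|\le\eta^2-|\tilde u_j|^2+s_j^2|v_j|^2.
\]
Thus $(m_j-1)(u_j,v_j)_\U\to0$ in $L^1(I)$, and so $(z,v)\in S_+$. As $Q(z,v)\le0$, we get $(z,v)=0$. This contradicts \eqref{leg}.
\end{proof}

\section{Lipschitz stability for almost every initial datum}

\subsection{Unique continuation for the optimality system}

The following lemma is in the tradition of the backward uniqueness theorems \cite{LM,BT}. We need it for an operator which is unbounded both above and below and for a coefficient which is only square integrable, so we give a proof.

\begin{lemma}\label{lem:uc}
Let $\mathcal A$ be a self-adjoint operator with compact resolvent in a Hilbert space $\mathcal X$. Let $\chi\in L^2(0,T;D(\mathcal A))\cap H^1(0,T;\mathcal X)$ satisfy $\chi(0)=0$ and
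\[
\|\chi'-\mathcal A\chi\|\le b(t)\,\||\mathcal A|^{1/2}\chi\|\quad\text{a.e., with }b\in L^2(0,T).
\]
Then $\chi=0$.
\end{lemma}

\begin{proof}
We may assume that $b\ge1$. Choose $\delta\in(0,T]$ with $\int_0^\delta b^2dt\le1/8$, and $\phi$ with $\phi''=b^2$ and $\phi'(\delta)=0$. Then $-1/8\le\phi'\le0$ on $[0,\delta]$. Let $\beta$ be smooth, with $\beta=1$ on $[0,\delta/2]$ and $\beta(\delta)=0$. For $\tau>0$ put $\psi=e^{\tau\phi}\beta\chi$. Denote by $\psi_j$ its coordinates in an orthonormal eigenbasis of $\mathcal A$ with eigenvalues $\lambda_j$, and set $s_j=\lambda_j+\tau\phi'$. Since $\psi_j(0)=\psi_j(\delta)=0$,
\[
R_j:=\int_0^\delta(\psi_j'-s_j\psi_j)^2dt=\int_0^\delta\big((\psi_j')^2+s_j^2\psi_j^2+\tau b^2\psi_j^2\big)dt.
\]
The last integrand dominates $(|s_j|\psi_j^2)'$, so $\sup_t|s_j|\psi_j^2\le R_j$. Using $|\lambda_j|\le|s_j|+\tau/8$, we obtain $\int_0^\delta b^2|\lambda_j|\psi_j^2dt\le R_j/4$. For $R=\sum_jR_j<\infty$ the hypothesis now gives
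\[
R=\int_0^\delta e^{2\tau\phi}\|\beta(\chi'-\mathcal A\chi)+\beta'\chi\|^2dt\le\frac R2+Ce^{2\tau\phi(\delta/2)},
\]
with $C$ independent of $\tau$. On the other hand, $R\ge\tau e^{2\tau\phi(\delta/2)}\int_0^{\delta/2}\|\chi\|^2dt$. Letting $\tau\to\infty$ shows that $\chi=0$ on $[0,\delta/2]$. The same argument applies at every $t<T$ with $\chi(t)=0$, and the claim follows by continuity.
\end{proof}

We apply the lemma with $\mathcal A=\operatorname{diag}(A_0,-A_0)$. By \eqref{A2} and the Lipschitz continuity of $P$, its hypothesis holds for solutions of the linearized systems and for differences of extremals.

\begin{clr}\label{cor:uc}
If $L_{\zeta,\theta}(z,q)=0$ and $q(0)=0$, then $(z,q)=0$. Two extremals with the same value of $(y(0),p(0))$ coincide.
\end{clr}

\subsection{The perturbed optimality system}

Let $L_*=L_{0,0}$ be the linearization at the origin.

\begin{lemma}\label{lem:iso}
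The operator $L_*:X\to Z$ is an isomorphism.
\end{lemma}

\begin{proof}
If $L_*(z,q)=0$, then $z=0$ and $B^*q=0$ by \eqref{symp}, and $q=0$ by Lemma \ref{lem:lin}(c). Given $(r_1,r_2,h)\in Z$, minimize $J(z,v)+(r_2,z)_\Y$ over $W\times U$ subject to $z'=Az+Bv+r_1$ and $z(0)=h$. By Lemma \ref{lem:lin}(a), the constraint operator is onto and the cost is coercive on the feasible set. Hence there is a minimizer with a multiplier $q\in\Y$. By Lemma \ref{lem:lin}(b), $q\in W$ and $L_*(z,q)=(r_1,r_2,h)$.
\end{proof}

Let $\zeta\in X$ with $I_0\cup I_+\subset(0,T)$. For all $\theta\in\Theta(\zeta)$ we have
\begin{equation}\label{coll}
\|(L_{\zeta,\theta}-L_*)(z,q)\|_Z\le\|F'(y)z\|_\Y+\|F'(y)^*q\|_\Y+\|H(y,p)z\|_\Y+C\|q\|_{L^2(0,T;Y)}.
\end{equation}
The right-hand side does not depend on $\theta$ and tends to zero along weakly null sequences. In particular, $L_{\zeta,\theta}$ is a Fredholm operator.

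Part (c) of the next lemma is what replaces differentiability of $\Phi$ in the Sard argument. We set
\[
\mathsf d(\zeta,\hat\zeta)=\|\zeta-\hat\zeta\|_X+\meas\big(I_0(\zeta)\,\triangle\,I_0(\hat\zeta)\big).
\]

\begin{lemma}\label{lem:approx}
For $\zeta\in X$ and $\eps>0$ there is $\delta>0$ such that the following holds for all $\zeta^1,\zeta^2$ with $\|\zeta^i-\zeta\|_X\le\delta$.
\begin{enumerate}
\item[(a)] For each $\theta^1\in\Theta(\zeta^1)$ there is $\theta\in\Theta(\zeta)$ with $\|L_{\zeta^1,\theta^1}-L_{\zeta,\theta}\|\le\eps$.
\item[(b)] There is $\theta\in\Theta(\zeta)$ such that
\begin{equation}\label{strict}
\|\Phi(\zeta^1)-\Phi(\zeta^2)-L_{\zeta,\theta}(\zeta^1-\zeta^2)\|_Z\le\eps\|\zeta^1-\zeta^2\|_X.
\end{equation}
\item[(c)] If $\mathsf d(\zeta^i,\zeta)\le\delta$ for $i=1,2$, then \eqref{strict} holds for every $\theta\in\Theta(\zeta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
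The quantities $m^{-1}$ and $\nu$ are bounded Lipschitz functions of $\xi$. Together with \eqref{A2}, this shows that $L_{\hat\zeta,\theta}\to L_{\zeta,\theta}$ in norm as $\hat\zeta\to\zeta$, uniformly in $\theta:I\to[0,1]$. Since $W\subset L^\infty(I;Y)$, we also have
\[
\|L_{\zeta,\theta}-L_{\zeta,\hat\theta}\|\le C\meas\{\theta\ne\hat\theta\}^{1/2}.
\]
Let $C_0$ be such that $\sup_t|\hat\xi-\xi|\le C_0\|\hat\zeta-\zeta\|_X$, and let
\[
N_\delta=\{t:0<\big||\xi(t)|-\eta\big|\le C_0\delta\}.
\]
For small $\delta$ these sets are bounded, and they decrease to the empty set as $\delta\to0$. Hence $\meas N_\delta\to0$.

(a) Outside $N_\delta$, the function $\theta^1$ equals $0$ on $I_-(\zeta)$ and $1$ on $I_+(\zeta)$. It suffices to modify it on $N_\delta$.

(b) Let $\zeta_s=\zeta^2+s(\zeta^1-\zeta^2)$ and $\theta_s=\mathbf 1_{I_+(\zeta_s)}$. The projection $P$ is $C^1$ off the sphere of radius $\eta$, and a nontrivial segment meets this sphere at most twice. Therefore
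\[
\Phi(\zeta^1)-\Phi(\zeta^2)=\int_0^1L_{\zeta_s,\theta_s}(\zeta^1-\zeta^2)\,ds.
\]
Up to a small error, $L_{\zeta_s,\theta_s}$ can be replaced by $L_{\zeta,\theta_s}$. Since $L_{\zeta,\theta}$ is affine in $\theta$, we may take $\theta=\int_0^1\theta_s\,ds$, modified on $N_\delta$.

(c) Put $w=\xi^1-\xi^2$. For $\theta,\hat\theta\in\Theta(\zeta)$ we have
\[
\|(L_{\zeta,\theta}-L_{\zeta,\hat\theta})(\zeta^1-\zeta^2)\|_Z\le\|B\|\,\|(\nu,w)_\U\|_{L^2(I_0(\zeta))}.
\]
On $I_0(\zeta)\cap I_0(\zeta^1)\cap I_0(\zeta^2)$ we have $(\xi^1+\xi^2,w)_\U=0$, and therefore
\[
2\eta|(\nu,w)_\U|=|(2\xi-\xi^1-\xi^2,w)_\U|\le2C_0\delta|w|.
\]
The rest of $I_0(\zeta)$ has measure at most $2\delta$. Hence $\|(\nu,w)_\U\|_{L^2(I_0(\zeta))}\le C(\delta+\delta^{1/2})\|\zeta^1-\zeta^2\|_X$, and (c) follows from (b) after reducing $\delta$.
\end{proof}

Fix a sequence $(e_j)$ as in the definition of negligible sets, and write $[q]_n=\sum_{j\le n}|(q(0),e_j)_Y|$, with $[q]_0=0$.

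\begin{lemma}\label{lem:modes}
For every $\bar\zeta\in X$ there are $n\ge0$, $C>0$ and a closed ball $\mathcal B$ centered at $\bar\zeta$ such that
\begin{align}
\|(z,q)\|_X&\le C\big(\|L_{\zeta,\theta}(z,q)\|_Z+[q]_n\big)&&\text{for }\zeta\in\mathcal B,\ \theta\in\Theta(\zeta),\ (z,q)\in X,\label{m1}\\
\|\zeta^1-\zeta^2\|_X&\le C\big(\|\Phi(\zeta^1)-\Phi(\zeta^2)\|_Z+[p^1-p^2]_n\big)&&\text{for }\zeta^1,\zeta^2\in\mathcal B.\label{m2}
\end{align}
If $\bar\zeta$ is nondegenerate, one can take $n=0$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:approx}(a),(b) it suffices to prove \eqref{m1} for $\zeta=\bar\zeta$. If it fails for all $n$ and $C$, there are unit vectors $\chi_j=(z_j,q_j)$ and $\theta_j\in\Theta(\bar\zeta)$ with $L_{\bar\zeta,\theta_j}\chi_j\to0$ and $[q_j]_j\to0$. We may assume that $\chi_j\wto\chi=(z,q)$ and that $\theta_j\to\theta\in\Theta(\bar\zeta)$ weakly$^*$ in $L^\infty(I)$. By \eqref{coll},
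\[
L_{\bar\zeta,\theta_j}\chi_j=L_{\bar\zeta,\theta_j}\chi+L_*(\chi_j-\chi)+o(1)\wto L_{\bar\zeta,\theta}\chi.
\]
Thus $L_{\bar\zeta,\theta}\chi=0$ and $q(0)=0$, so $\chi=0$ by Corollary \ref{cor:uc}. Now \eqref{coll} gives $L_*\chi_j\to0$, contradicting Lemma \ref{lem:iso}. If $\bar\zeta$ is nondegenerate, $\chi=0$ follows without any information on $q(0)$.
\end{proof}

The next statement is an analogue of Clarke's inverse function theorem \cite{Cl}.

\begin{prop}\label{prop:sr}
Nondegenerate extremals are strongly regular. The degenerate extremals form a closed subset of $X$.
\end{prop}

\begin{proof}
Let $\bar\zeta$ be nondegenerate. By \eqref{m1} with $n=0$, so are all nearby points. As $\Phi$ is continuous, the second claim follows. By \eqref{m2}, $\Phi$ is injective near $\bar\zeta$, with Lipschitz continuous inverse. It remains to show that it is open there.

Let $\Phi_1$ be obtained from $\Phi$ by replacing $P$ with the identity. It is $C^1$, and $\Phi_1'(\bar\zeta)=L_*+L_1$ with $L_1$ compact. Hence $\Psi=\Phi_1-L_1$ is a local diffeomorphism at $\bar\zeta$. On a small ball around $\bar\zeta$, the functions $\xi-P(\xi)$ are supported in one bounded interval. So $\Phi-\Psi$ is continuous and compact on this ball. Thus $\Phi\circ\Psi^{-1}$ is an injective compact perturbation of the identity on an open subset of $Z$. Such maps are open, by Schauder's theorem on invariance of domain \cite{De}.
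\end{proof}

\subsection{A Sard theorem for the optimality system}

For $\chi=(z,q)\in X$ we write $\Pi\chi=z(0)$.

\begin{theorem}\label{thm:sard}
The set $\mathcal N=\{\Pi\zeta:\zeta\text{ is a degenerate extremal}\}$ is negligible.
\end{theorem}

\begin{proof}
\emph{Step 1: localization.} Fix $(e_j)$. Since $X$ is separable, it is covered by countably many of the balls of Lemma \ref{lem:modes}. Let $\mathcal B$ be one of them, with associated $n$, and let $E=E_n$. Let $\Sigma$ be the closed set of degenerate extremals in $\mathcal B$. We may assume that $\Sigma\neq\emptyset$, so that $n\ge1$ by \eqref{m1}.

The set $\Pi\Sigma$ is closed. Indeed, if $\zeta_j\in\Sigma$ and $\Pi\zeta_j$ converges, then along a subsequence the numbers $(p_j(0),e_i)_Y$, $i\le n$, converge. By \eqref{m2} this subsequence is a Cauchy sequence. Now fix $x\in V$ and put $\Sigma_x=\{\zeta\in\Sigma:\Pi\zeta\in x+E\}$. We have to show that $\Pi\Sigma_x$ has measure zero in $x+E$.

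\emph{Step 2: tangent spaces.} For $\zeta\in\Sigma_x$ choose $\theta\in\Theta(\zeta)$ such that $L=L_{\zeta,\theta}$ has a nontrivial kernel, and set
\[
\T_\zeta=\{\chi\in X:L\chi\in\{0\}\times\{0\}\times E\}.
\]
To $(z,q)\in\ker L$ assign the functional $(q(0),\cdot)_Y$ on $E$. This assignment is injective by \eqref{m1}. By \eqref{symp}, the functional vanishes on $\Pi\T_\zeta$. Hence $\dim\ker L\le n-\dim\Pi\T_\zeta$. Since $\ker L$ is the kernel of $\Pi$ on $\T_\zeta$ and is nontrivial, we obtain
\begin{equation}\label{dim}
\dim\T_\zeta\le n,\qquad\dim\Pi\T_\zeta\le n-1.
\end{equation}

Let $\tilde L$ be obtained from $L$ by composing its third component with the $V$-orthogonal projection onto $E^\perp$. It is a Fredholm operator with kernel $\T_\zeta$. So $\dist(\chi,\T_\zeta)\le C_\zeta\|\tilde L\chi\|_Z$ for all $\chi\in X$. For $\zeta^1,\zeta^2\in\Sigma_x$ we have $\Phi(\zeta^1)-\Phi(\zeta^2)\in\{0\}\times\{0\}\times E$. Lemma \ref{lem:approx}(c) applies to our particular $\theta$. Consequently, for every $\eps>0$ the point $\zeta$ has a $\mathsf d$-neighborhood in $\Sigma_x$ on which
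\begin{equation}\label{flat}
\dist(\zeta^1-\zeta^2,\T_\zeta)\le\eps\|\zeta^1-\zeta^2\|_X.
\end{equation}

\emph{Step 3: the area formula.} The map $\zeta\mapsto(\zeta,\mathbf 1_{I_0(\zeta)})$ embeds $(\Sigma_x,\mathsf d)$ isometrically into the separable space $X\times L^1(I)$. Thus every open cover of $(\Sigma_x,\mathsf d)$ has a countable subcover. On a set where \eqref{flat} holds with $\eps=1/2$, the orthogonal projection onto $\T_\zeta$ is injective and its inverse has Lipschitz constant at most $2$. By \eqref{dim}, $\Sigma_x$ is therefore a countable union of sets $\psi(D)$, where $D\subset\R^n$ and $\psi:D\to\Sigma_x$ is $2$-Lipschitz for the norm of $X$. Fix one of them, and extend $g=\Pi\psi-x$ to a Lipschitz map $\R^n\to E$.

Let $\eps>0$. By \eqref{dim}, each $\Pi\T_\zeta$ is $V$-orthogonal to some unit vector of $E$. Using \eqref{flat} and a countable subcover again, we write $D=\bigcup_iD_i$, with unit vectors $\ell_i\in E$ such that
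\[
|(\ell_i,g(a)-g(a'))_V|\le2\eps\|\Pi\|\,\|a-a'\|_{\R^n}\qquad\text{for }a,a'\in D_i.
\]
This inequality extends to $\overline{D_i}$. Almost every point of $\overline{D_i}$ is a density point at which $g$ is differentiable. At such points $\|Dg^\top\ell_i\|\le2\eps\|\Pi\|$, and hence $|\det Dg|\le C\eps$, with $C$ independent of $i$ and $\eps$. Letting $\eps\to0$ along a sequence, we find that $D$ is contained in the union of $\{\det Dg=0\}$ and a null set. By the area formula for Lipschitz maps \cite{EG}, both sets have null image under $g$.
\end{proof}

\section{Differentiability of the value function and HJB equation}

\subsection{Local value functions}

\begin{lemma}\label{lem:ham}
Every extremal satisfies $\mathcal H(y(t),p(t))=0$ for all $t\ge0$.
\end{lemma}

\begin{proof}
The minimum in \eqref{HJB} equals $\frac\alpha2(\dist(\xi,\U_{ad})^2-|\xi|^2)$. As a function of $p\in Y$ it is $C^1$ with gradient $BP(\xi)$. For $y,p\in C_c^\infty([0,\infty);D(A))$ the chain rule gives
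\[
-\mathcal H(y(t),p(t))=\int_t^\infty\big[(p',Ay+F(y)+BP(\xi))_Y+(y',A^*p+F'(y)^*p+y)_Y\big]ds.
\]
By \eqref{A2} both sides are continuous on $X$, so the identity holds on $X$ by density. For an extremal the integrand is $(p',y')_Y-(y',p')_Y=0$.
\end{proof}

\begin{prop}\label{prop:loc}
The conclusions of Theorem \ref{thm:loc}(ii) hold for every local solution whose extremal is nondegenerate.
\end{prop}

\begin{proof}
Condition \eqref{SSC} holds by Proposition \ref{prop:second}(b). By Proposition \ref{prop:sr}, the local inverse of $\Phi$ defines a Lipschitz continuous branch of extremals $\zeta(x)=\Phi^{-1}(0,0,x)$ for $x$ near $x_0$. Let $\mathcal O$ be the ball of radius $\delta$ from Proposition \ref{prop:second}(c). For $x$ close to $x_0$, the pair belonging to $\zeta(x)$ lies in $\mathcal O$ and is the unique solution of the restricted problem.

Apply \eqref{cost} to $\zeta=\zeta(x)$ and the pair belonging to $\tilde\zeta=\zeta(x+h)$. The integrand in the last term vanishes unless $|\xi|>\eta>|\tilde\xi|$, and in that case it is at most $2|\xi-\tilde\xi|^2$. Therefore
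\[
\V_{\rm loc}(x+h)-\V_{\rm loc}(x)=(p(0;x),h)_Y+O(\|h\|_V^2).
\]
The map $x\mapsto p(0;x)$ is Lipschitz continuous with values in $V$. Equation \eqref{HJB} is Lemma \ref{lem:ham} at $t=0$.
\end{proof}

Theorem \ref{thm:loc} follows from Theorem \ref{thm:sard} and Propositions \ref{prop:sr} and \ref{prop:loc}.

\subsection{The global value function}

We call an extremal optimal if it belongs to an optimal pair.

\begin{lemma}\label{lem:cpt}
Let \eqref{A3} hold. Then every $x\in\D$ has an optimal pair, and $\V:V\to[0,\infty]$ is continuous. For each optimal extremal $(y,p)$ starting at $x$ there is $C$ such that
\begin{equation}\label{upper}
\V(x+h)\le\V(x)+(p(0),h)_Y+C\|h\|_V^2\quad\text{for small }h\in V.
\end{equation}
If $\zeta_j$ are optimal extremals and $\Pi\zeta_j\to x\in\D$, then a subsequence converges in $X$ to an optimal extremal starting at $x$.
\end{lemma}

\begin{proof}
\emph{Step 1: existence and continuity.} Let $y,\tilde y\in W$ be bounded by $R$ in $L^\infty(I;V)$, let $I'\subset I$ be an interval, and put $\sigma=\|y-\tilde y\|_{L^2(I';V)}$. By \eqref{A3}(i) and H\"older's inequality,
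\begin{equation}\label{hol}
\|F(y)-F(\tilde y)\|_{L^2(I';Y)}\le C(R)\big(\sigma+(\|y\|_W+\|\tilde y\|_W)^\gamma\sigma^{1-\gamma}\big).
\end{equation}
Moreover $\sigma^2\le C\|y-\tilde y\|_\Y\|y-\tilde y\|_W$.

Let $(y_j,u_j)$ be admissible pairs of bounded cost with $y_j(0)\to x$. Using \eqref{A3}(ii), \eqref{hol} with $\tilde y=0$, and Lemma \ref{lem:lin}(a) with $A_s=A-\rho$, we get
\[
\|y_j\|_W\le C\big(1+\|y_j\|_W^{(1+\gamma)/2}\big).
\]
Hence a subsequence of $(y_j,u_j)$ converges weakly in $W\times U$. By \eqref{hol} on bounded intervals, the limit is admissible, and it starts at $x$. Since $J$ is weakly lower semicontinuous, optimal pairs exist and $\V$ is lower semicontinuous.

For small $h$ the pairs \eqref{comp} with $a=0$ are admissible and satisfy $\tilde u=u$ on $I_+$. Inserting them into \eqref{cost} gives \eqref{upper}, and hence upper semicontinuity.

\emph{Step 2: compactness.} Let $\zeta_j$ be as in the last assertion. By Step 1 we may assume that $(y_j,u_j)$ converges weakly to an optimal pair $(y,u)$ for $x$, and that the costs converge. The convergence is then strong in $\Y\times U$. By \eqref{hol} with $I'=I$ and Lemma \ref{lem:lin}(a), it is strong in $W\times U$.

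For large $j$ and $\|r\|_\Y\le\delta$, take $(z,v)$ from Lemma \ref{lem:rp} with $(\tilde y,\tilde u)=(y_j,u_j)$. By \eqref{foc},
\[
(p_j,r)_\Y=(y_j,z)_\Y-(B^*p_j,v)_U\le(y_j,z)_\Y+\alpha(u_j,v)_U\le C.
\]
So $p_j$ is bounded in $\Y$, and by Lemma \ref{lem:lin}(a) in $W$. Pass to a weakly convergent subsequence. Since $V\subset Y$ is compact, $m_j$ converges pointwise and boundedly. Hence $B^*p_j=-\alpha m_ju_j$ converges in $U$. We write the adjoint equation as
\[
-p_j'-(A-BK)^*p_j-F'(y_j)^*p_j=y_j+K^*B^*p_j.
\]
Lemma \ref{lem:lin}(a) shows that $p_j$ converges in $W$. The limit of $\zeta_j$ is an extremal because $\Phi$ is continuous.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:glob}]
\emph{Step 1: local structure.} By Proposition \ref{prop:second}(a),(b), $\mathcal C$ is the set of starting points of degenerate optimal extremals. It is negligible by Theorem \ref{thm:sard}. It is closed in the open set $\D$ by Lemma \ref{lem:cpt} and Proposition \ref{prop:sr}.

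Let $x_0\in\D\setminus\mathcal C$. The optimal extremals starting at $x_0$ form a compact set of isolated points, say $\zeta_1,\dots,\zeta_l$. Proposition \ref{prop:loc} provides branches $\zeta_i(x)$ with $C^{1,1}$ local value functions $\V_i$. By Lemma \ref{lem:cpt} and the local injectivity of $\Phi$, every optimal extremal starting near $x_0$ lies on one of these branches. Hence
\[
\V=\min_{1\le i\le l}\V_i\quad\text{near }x_0.
\]
If $x_0\in\Reg$, then $l=1$. This shows that $\Reg$ is open and proves (i).

In general the gradients $\nabla\V_i(x_0)=p_i(0)$ are pairwise different by Corollary \ref{cor:uc}. Near $x_0$ the set $\mathcal M$ is therefore contained in the hypersurfaces $\{\V_i=\V_{i'}\}$, $i\ne i'$. Given $(e_j)$, the derivative of $\V_i-\V_{i'}$ in some direction $e_j$ does not vanish on a small closed ball around $x_0$. Within this ball the hypersurface meets each line in direction $e_j$ at most once. By Fubini's theorem and separability, $\mathcal M\setminus\mathcal C$ is negligible. Finally, at each point of $\mathcal M$, inequality \eqref{upper} holds with two different vectors $p(0)$. This excludes G\^ateaux differentiability and completes the proof of (iii).

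\emph{Step 2: the closed loop system.} Let $x\in\Reg$ have the optimal extremal $\zeta=(y,p)$, and let $s>0$. The concatenation of $(y,u)|_{(0,s)}$ with an admissible pair starting at $y(s)$ is admissible. Hence $(y,u)(s+\cdot)$ is the unique optimal pair for $y(s)$, and its extremal is $\zeta(s+\cdot)$. An element of the space $S_+$ for this extremal, shifted and extended by zero to $(0,s)$, belongs to the space $S_+$ for $\zeta$. So \eqref{SSC} is inherited. Thus $y(s)\in\Reg$, $\nabla\V(y(s))=p(s)$ and $u(s)=k(y(s))$.

Let $\tilde y$ be another solution of \eqref{cl} on $[0,T]$, and extend it to an element of $W$. The feedback $k$ is Lipschitz continuous on the compact set $y([0,T])\cup\tilde y([0,T])$. By \eqref{A2}, the difference $y-\tilde y$ satisfies the hypothesis of Lemma \ref{lem:uc} with $\mathcal A=A_0$. Hence it vanishes on $[0,T]$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:lip}]
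Choose a compact set $\mathcal K\subset\Reg$ with $\mu(\D\setminus\mathcal K)<\eps$. By Lemma \ref{lem:iso}, $0\in\Reg$. By Theorem \ref{thm:glob}, the optimal state defines a continuous map $(x,t)\mapsto y(t;x)$ from $\Reg\times[0,\infty]$ to $\Reg$. The image of $\mathcal K\times[0,\infty]$ is compact, so $k$ is Lipschitz continuous on it. Extend this restriction to a Lipschitz map $V\to\U$ by Kirszbraun's theorem, and compose with $P$. For $x\in\mathcal K$ the optimal state solves the resulting closed loop system, and uniqueness follows as in Step 2 above.
\end{proof}

\section{Applications}

Let $\Omega\subset\R^d$, $d\le3$, be a bounded domain with $C^2$ boundary. In Sections 6.1 and 6.2, $B$ is any bounded control operator for which \eqref{A1} holds. It may have finite rank.

\subsection{Reaction-diffusion equations}

Let $Y=L^2(\Omega)$, $A_0=\Delta-1$ and $A=\Delta+c$ with $c\in\R$, under homogeneous Dirichlet or Neumann conditions. We write $\|\cdot\|_r$ for the norm of $L^r(\Omega)$. Let $F(y)=f\circ y$, where
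\[
f\in C^2(\R),\qquad f(0)=f'(0)=0,\qquad|f''(s)|\le C(1+|s|^{N-2})
\]
for some $N\ge2$. Put $\mathfrak F(s)=\int_0^sf$.

\begin{prop}\label{prop:rd}
Assumption \eqref{A2} holds if $d\le2$, or if $d=3$ and $N\le5$. Assumption \eqref{A3} holds in each of the following cases.
\begin{enumerate}
\item[(a)] $\mathfrak F(s)\le C(s^2+|s|^3)$ for all $s$, and $N<5$ if $d=3$.
\item[(b)] $f$ is a polynomial of degree $N$ with coefficients of arbitrary sign, where $N\le7$ if $d=2$ and $N\le3$ if $d=3$.
\end{enumerate}
\end{prop}

Case (a) contains the Schl\"ogl model and all $f$ with bounded second derivative. Case (b) contains the quartic ($d\le2$) and quintic ($d=1$) equations of \cite{KP23}.

\begin{proof}
The operators in \eqref{A2} are the multiplications by $f'(y)$ and $f''(y)p$, and multiplication by $g$ has norm at most $C\|g\|_3$ in $\Lin(V,Y)$. We have
\[
|f'(y)|+|f''(y)p|\le C\big(|y|+|p|+|y|^{N-1}+|p|^{N-1}\big).
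\]
By dominated convergence along subsequences, continuity into $\G$ follows from the embedding
\[
W\subset L^2(I;L^3(\Omega))\cap L^{2(N-1)}(I;L^{3(N-1)}(\Omega)).
\]
This embedding is clear for $d\le2$. For $d=3$ we may take $N=5$, and Agmon's inequality $\|y\|_\infty^2\le C\|y\|_V\|y\|_{D(A)}$ gives $\|y\|_{12}^8\le C\|y\|_V^6\|y\|_{D(A)}^2$. The remaining parts of \eqref{A2} follow from $D(A)\subset L^\infty(\Omega)$ and $L^{6/5}(\Omega)\subset V'$.

If $d\le2$ or $N\le3$, then $\|f'(y)\|_3$ is bounded on bounded subsets of $V$. If $d=3$ and $3<N<5$, then $\|f'(y)\|_3\le C(1+\|y\|_\infty^{N-3}\|y\|_6^2)$, and we can take $\gamma=(N-3)/2$. This proves \eqref{A3}(i).

For \eqref{A3}(ii) we adapt the energy method of Cazenave and Lions \cite{CL}. Constants may now depend on $R$. The energy $\mathcal E(y)=\frac12\|\nabla y\|_2^2-\frac c2\|y\|_2^2-\int_\Omega\mathfrak F(y)$ satisfies
\[
\frac d{dt}\mathcal E(y)=-\|y'\|_2^2+(Bu,y')_Y,
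\]
and it tends to zero along admissible trajectories. Hence $\|y'\|_\Y\le C$ and $|\mathcal E(y(t))|\le C$. Also $\|y(t)\|_2^2\le2\|y\|_\Y\|y'\|_\Y\le C$. In case (a) it follows that
\[
\|y\|_V^2\le C(1+\|y\|_3^3)\le C(1+\|y\|_V^{3/2}),
\]
which gives the required bound.

In case (b), polynomials of odd degree with negative leading coefficient fall under (a). Replacing $y$ by $-y$ if necessary, we may thus assume that the leading coefficient is positive. Testing the equation with $y$ and using $|u|\le\eta$ gives
\[
\int_\Omega(yf(y)-2\mathfrak F(y))\le C(1+\|y'\|_2).
\]
If $N$ is even, testing with $y_-=\max\{-y,0\}$ also gives $\|y_-\|_{N+1}^{N+1}\le C(1+\|y'\|_2)$. Together with the bound on $\mathcal E$, we obtain for both parities
\[
\Lambda:=1+\|y\|_V^2+\|y\|_{N+1}^{N+1}\le C_1(1+\|y'\|_2).
\]
Next, $\|y\|_{2N}^{2N}\le C\Lambda^4$. For $d=3$ this is Sobolev's inequality. For $d=2$ it follows from the Gagliardo--Nirenberg inequality $\|y\|_{2N}^{2N}\le C\|y\|_V^{N-1}\|y\|_{N+1}^{N+1}$, and for $d=1$ from $\|y\|_\infty\le C\Lambda^{2/(N+3)}$. The equation therefore yields
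\[
\Lambda'\le C(1+\|y\|_{2N}^N)\|y'\|_2\le C\Lambda^2\|y'\|_2.
\]
Where $\Lambda\ge2C_1$ we have $\Lambda\le2C_1\|y'\|_2$, and so $(\log\Lambda)'\le C\|y'\|_2^2$. Since $\|y'\|_\Y\le C$, it follows that $\Lambda\le C$.
\end{proof}

\subsection{The Navier--Stokes equations}

Let $d\in\{2,3\}$ and consider stabilization to a steady state $\bar v\in W^{1,\infty}(\Omega)^d$ under no-slip conditions. The two-dimensional problem with small data and no constraint was studied in \cite{BKP}. Let $Y$ be the usual space of solenoidal $L^2$ fields and $\mathbb P$ the Leray projection. For unit viscosity,
\[
A_0=\mathbb P\Delta-\Id,\qquad Az=\mathbb P\big(\Delta z-(\bar v\cdot\nabla)z-(z\cdot\nabla)\bar v\big),\qquad F(y)=-\mathbb P(y\cdot\nabla)y.
\]
The operators $F'(y)$ and $F'(y)^*$ are linear in $y$. Their norms in $\Lin(V,Y)$ are at most $C(\|y\|_\infty+\|\nabla y\|_3)\le C\|y\|_V^{1/2}\|y\|_{D(A)}^{1/2}$. The operator $H(y,p)z=\mathbb P((\nabla p+\nabla p^\top)z)$ is linear in $p$ and has norm at most $C\|\nabla p\|_3$. Hence \eqref{A2} and \eqref{A3}(i) hold, and Theorem \ref{thm:loc} applies in both dimensions.

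The energy estimate bounds $y$ in $L^\infty(I;Y)\cap L^2(I;V)$ in terms of $\|y(0)\|_Y$ and $J(y,u)$. For $d=2$, testing with $-A_0y$ gives
\[
\frac d{dt}\|y\|_V^2\le C\big(\|y\|_V^2+|u|^2+\|y\|_Y^2\|y\|_V^4\big).
\]
Gronwall's lemma yields \eqref{A3}(ii), so Theorem \ref{thm:glob} applies for $d=2$.

\subsection{Two examples}

The first example shows that $\mathcal M$ can be nonempty. Nonuniqueness caused by a suitably chosen target was established in \cite{Pi}. Here the target is zero.

\begin{example}\label{ex:nu}
Consider $y_t=y_{ss}-y-y^3+u(t)\cos s$ for $s\in(0,\pi)$, with Neumann conditions, $\U=\R$ and $y(0)\equiv1$. Assumptions \eqref{A1}--\eqref{A3} hold, and $u=0$ is stabilizing. The map $(y,u)\mapsto(y(\cdot,\pi-\cdot),-u)$ preserves admissibility, the initial datum and the cost. So if the optimal pair were unique, its control would vanish. The state would be constant in space with $y'=-y-y^3$, and the adjoint state would be $p=y/(2(1+y^2))$.

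Take $0\ne\phi\in C_c^\infty(I)$ supported where $y^2>1/2$, and put $z=\phi(t)\cos s$ and $v=\phi'+(2+3y^2)\phi$. Then $(z,v)\in S_0$ and
\[
Q(z,v)=\frac\pi2\int_I\frac{1-2y^2}{1+y^2}\,\phi^2\,dt+\alpha\int_Iv^2\,dt.
\]
This is negative for small $\alpha$, contradicting Step 1 in the proof of Proposition \ref{prop:second}(b). For such $\alpha$ and every $\eta>0$, the value function is therefore not differentiable at the constant function $1$.
\end{example}

The second example shows that strict complementarity can fail on an open set of initial data. Thus Theorem \ref{thm:sard} cannot be proved by first discarding the extremals at which $\Phi$ is not differentiable.

\begin{example}\label{ex:sc}
Let $\alpha=\eta=1$ and $A=A_0$, and let $e$ be a unit eigenvector with eigenvalue $\lambda$. Set $\U=\R$, $Bu=ue$ and $F(y)=f((y,e)_Y)e$. Choose $f\in C_c^\infty(1,4)$ such that $g(s)=\lambda s+f(s)$ is negative for $s>0$ and equals $(1-s^2)/2$ on $[2,3]$. Then \eqref{A1}--\eqref{A3} hold and $\D=V$.

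For an extremal put $s=(y,e)_Y$ and $r=(p,e)_Y$. The pair $(se,re)$ is again an extremal, so Lemma \ref{lem:ham} gives
\[
rg(s)+\frac{s^2}2+\min_{|v|\le1}\Big(\frac{v^2}2+rv\Big)=0.
\]
For $s\in[2,3]$ the left-hand side is strictly decreasing in $r$ and vanishes at $r=1$. Hence $|\xi(t)|=\eta$ whenever $s(t)\in[2,3]$. Since $s(t)\to0$, every extremal with $(y(0),e)_Y>3$ has $\meas I_0>0$.
\end{example}

\begin{thebibliography}{99}
\small
\bibitem{BT} C. Bardos, L. Tartar, Sur l'unicit\'e r\'etrograde des \'equations paraboliques et quelques questions voisines, \emph{Arch. Rational Mech. Anal.} 50 (1973).
\bibitem{BDDM} A. Bensoussan, G. Da Prato, M. Delfour, S. Mitter, \emph{Representation and Control of Infinite Dimensional Systems}, 2nd ed., Birkh\"auser, 2007.
\bibitem{BP} J. Bolte, E. Pauwels, Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning, \emph{Math. Program.} 188 (2021).
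\bibitem{BKP} T. Breiten, K. Kunisch, L. Pfeiffer, Feedback stabilization of the two-dimensional Navier--Stokes equations by value function approximation, \emph{Appl. Math. Optim.} 80 (2019).
\bibitem{BMN} A. Bressan, M. Mazzola, K. T. Nguyen, Generic uniqueness and conjugate points for optimal control problems, arXiv:2501.10572.
\bibitem{CF96} P. Cannarsa, H. Frankowska, Value function and optimality condition for semilinear control problems. II: Parabolic case, \emph{Appl. Math. Optim.} 33 (1996).
\bibitem{CF13} P. Cannarsa, H. Frankowska, Local regularity of the value function in optimal control, \emph{Systems Control Lett.} 62 (2013).
\bibitem{CMS} P. Cannarsa, A. Mennucci, C. Sinestrari, Regularity results for solutions of a class of Hamilton--Jacobi equations, \emph{Arch. Rational Mech. Anal.} 140 (1997).
\bibitem{CS} P. Cardaliaguet, P. E. Souganidis, Regularity of the value function and quantitative propagation of chaos for mean field control problems, \emph{NoDEA} 30 (2023).
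\bibitem{CKT} E. Casas, K. Kunisch, F. Tr\"oltzsch, On the value function for optimal control of semilinear parabolic equations, author version at \url{https://static.uni-graz.at/fileadmin/_files/_homepages/_karl_kunisch/Papers/405.pdf}.
\bibitem{CL} T. Cazenave, P.-L. Lions, Solutions globales d'\'equations de la chaleur semi lin\'eaires, \emph{Comm. Partial Differential Equations} 9 (1984).
\bibitem{Cl} F. H. Clarke, On the inverse function theorem, \emph{Pacific J. Math.} 64 (1976).
\bibitem{De} K. Deimling, \emph{Nonlinear Functional Analysis}, Springer, 1985.
\bibitem{DJV} A. Dom\'inguez Corella, N. Jork, S. Volkwein, Differentiability of the value function in control-constrained parabolic problems, arXiv:2412.20310.
\bibitem{DW} A. Dom\'inguez Corella, G. Wachsmuth, Stability and genericity of bang-bang controls in affine problems, arXiv:2307.05418.
\bibitem{DIL} D. Drusvyatskiy, A. D. Ioffe, A. S. Lewis, Generic minimizing behavior in semi-algebraic optimization, arXiv:1504.07694.
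\bibitem{EG} L. C. Evans, R. F. Gariepy, \emph{Measure Theory and Fine Properties of Functions}, CRC Press, 1992.
\bibitem{Fl} W. H. Fleming, The Cauchy problem for a nonlinear first order partial differential equation, \emph{J. Differential Equations} 5 (1969).
\bibitem{Fu} A. V. Fursikov, \emph{Optimal Control of Distributed Systems. Theory and Applications}, AMS, 2000.
\bibitem{KP22} K. Kunisch, B. Priyasad, Differentiability of the value function of semilinear parabolic infinite time horizon optimal control problems on $L^2(\Omega)$ under control constraints, arXiv:2108.12888.
\bibitem{KP23} K. Kunisch, B. Priyasad, Differentiability of the value function on $H^1(\Omega)$ of semilinear parabolic infinite time horizon optimal control problems under control constraints, arXiv:2311.15374.
\bibitem{LM} J.-L. Lions, B. Malgrange, Sur l'unicit\'e r\'etrograde dans les probl\`emes mixtes paraboliques, \emph{Math. Scand.} 8 (1960).
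\bibitem{Pi} D. Pighin, Nonuniqueness of minimizers for semilinear optimal control problems, \emph{J. Eur. Math. Soc.} 25 (2023).
\bibitem{Ro} S. M. Robinson, Strongly regular generalized equations, \emph{Math. Oper. Res.} 5 (1980).
\bibitem{ST} J.-C. Saut, R. Temam, Generic properties of nonlinear boundary value problems, \emph{Comm. Partial Differential Equations} 4 (1979).
\bibitem{Sm} S. Smale, An infinite dimensional version of Sard's theorem, \emph{Amer. J. Math.} 87 (1965).
\bibitem{SR} J. E. Spingarn, R. T. Rockafellar, The generic nature of optimality conditions in nonlinear programming, \emph{Math. Oper. Res.} 4 (1979).
\bibitem{ZK} J. Zowe, S. Kurcyusz, Regularity and stability for the mathematical programming problem in Banach spaces, \emph{Appl. Math. Optim.} 5 (1979).
\end{thebibliography}

\end{document}
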